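# Sharp logarithmic distance from approximate to exact efficiency in compact semi-infinite multiobjective fractional programs under a Slater-type condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far an $\epsilon$-efficient solution of a semi-infinite program with $m\ge2$ convex-concave ratios can be from exact efficiency. We assume that the feasible set is compact and that, at the given point, any $m-1$ objectives can be improved simultaneously by a fixed amount. For small $\epsilon$, there is then an efficient solution whose ratios differ from the given ones by at most $\sqrt\epsilon$, and whose denominators are proportional to the given ones up to a relative error $O((\log(1/\epsilon))^{-2/m})$. For affine numerators and denominators in general position in at most $2m-1$ variables, the same rate bounds the distance to the efficient set, uniformly over the constraint systems on a fixed compact set. We construct linear systems in $2m-1$ variables, satisfying the Slater and closedness qualification conditions, for which this rate is attained. The exponent $2/m$ cannot be raised even if the constant may depend on the problem.

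**Keywords:** semi-infinite multiobjective fractional programming; approximate efficient solution; error bound; closedness qualification condition; lower bound

## 1. Introduction

In semi-infinite multiobjective fractional programming, several ratios are minimized subject to an arbitrary family of constraints. Approximate efficient solutions, introduced by Kutateladze (1979) and Loridan (1984), have been studied for fractional objectives by Liu and Yokoyama (1999), Kim, Kim and Lee (2011) and Huong (2024), among others. For the semi-infinite problem, Moustaid and Dali (2024) gave a sufficient multiplier condition for $\epsilon$-efficiency, and a necessary one under a closedness qualification condition.

These conditions involve approximate subdifferentials. A natural improvement would be to deduce from them that some nearby point is exactly efficient. Variational principles (Brøndsted and Rockafellar, 1965; Ekeland, 1974) do provide a nearby exact solution, but of a perturbed problem. For the original problem, there are convergence results (Gutiérrez et al., 2019), estimates under well-posedness (Fang and Huang, 2007), and a linear error bound for linear objectives on a polyhedron (Deng and Yang, 2004). These estimates depend on the particular feasible set. For $m$ linear objectives this dependence is unavoidable already in $m+1$ variables (see Example 3.2).

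We show that nonconstant denominators change the situation. Put
$$\Omega(\epsilon):=\big(\log(1/\epsilon)\big)^{-2/m}.$$
For a compact feasible set, and under a Slater-type condition on the objectives, an $\epsilon$-efficient solution can be replaced by an efficient one with almost the same ratios, while the proportions of the denominators change by $O(\Omega(\epsilon))$. For affine data in general position in at most $2m-1$ variables, this bounds the distance to the efficient set independently of the constraints. We then prove a matching lower bound in $2m-1$ variables, at points that satisfy the sufficient condition of Moustaid and Dali, in problems that satisfy their qualification condition. To our knowledge, both bounds are new, even for $m=2$.

Two ideas are borrowed. Counting caps of a parallel body is standard in convex approximation (Dudley, 1974), and long chains of nested convex sets underlie the counterexample of Bolte et al. (2010) to the Kurdyka–Łojasiewicz inequality. Our example pushes a solution to the end of a long path, as in the fixed point lower bounds of Hirsch, Papadimitriou and Vavasis (1989).

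Section 2 collects the notation and the tools. Section 3 proves the upper bound and shows that its main assumptions are needed. Section 4 contains the lower bound, and Section 5 treats conic constraints.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1:=(1,\dots,1)\in\mathbb R^m$ and $\Delta:=\{\mu\in\mathbb R^m_+:\sum_i\mu_i=1\}$. The symbols $\partial_e$, $f^*$ and $\iota_C$ denote the $e$-subdifferential, the conjugate function and the indicator function. The set of finitely supported nonnegative families $(\lambda_t)_{t\in T}$ is $\mathbb R^{(T)}_+$.

For $m\ge2$, consider the problem
$$(P)\qquad \inf_{x\in\mathcal F}\ r(x):=\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_m(x)}{g_m(x)}\Big),\qquad \mathcal F:=\{x\in C: h_t(x)\le0,\ t\in T\}.$$
Here $f_i,-g_i,h_t:\mathbb R^n\to\mathbb R$ are convex, $C$ is closed and convex, and $f_i\ge0$, $g_i>0$ on $\mathcal F$.

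We use the same tolerance $\epsilon\ge0$ for all objectives. A point $\bar x\in\mathcal F$ is *$\epsilon$-efficient* if no $x\in\mathcal F$ satisfies $r_i(x)\le r_i(\bar x)-\epsilon$ for all $i$ with at least one strict inequality. For $\epsilon=0$ it is called *efficient*. It is *weakly efficient* if no $x\in\mathcal F$ satisfies $r_i(x)<r_i(\bar x)$ for all $i$. If $x$ satisfies these strict inequalities, then so does every point of $]\bar x,x]$. Hence weak efficiency of $\bar x$ depends only on the part of $\mathcal F$ near $\bar x$.

Let $\bar x\in\mathcal F$ and $\nu_i:=r_i(\bar x)-\epsilon\ge0$. The *closedness qualification condition* (CQC) requires that the set
$$\operatorname{co}\bigcup_{i}\big(\operatorname{epi}f_i^*+\nu_i\operatorname{epi}(-g_i)^*\big)+\operatorname{cocone}\bigcup_{t\in T}\operatorname{epi}h_t^*+\operatorname{epi}\iota_C^*$$
be closed. For $\rho\in\Delta$, $\lambda\in\mathbb R_+^{(T)}$ and $e_i,e_i',e_h,e_C\ge0$, consider the inclusion
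$$0\in\sum_i\rho_i\partial_{e_i}f_i(\bar x)+\sum_i\rho_i\nu_i\partial_{e_i'}(-g_i)(\bar x)+\partial_{e_h}\Big(\sum_t\lambda_th_t\Big)(\bar x)+\partial_{e_C}\iota_C(\bar x)\tag{1}$$
and the number
$$\mathcal E:=\sum_i\rho_i(e_i+\nu_ie_i')+e_h+e_C-\sum_t\lambda_th_t(\bar x)-\epsilon\sum_i\rho_ig_i(\bar x).$$

**Theorem 2.1** (Moustaid and Dali, 2024, Theorem 3.1) *i) If (CQC) holds and $\bar x$ is $\epsilon$-efficient, then (1) can be satisfied with $\mathcal E=0$.*

*ii) If $\epsilon>0$ and (1) holds with $\mathcal E<0$, then $\bar x$ is $\epsilon$-efficient.*

Besides the Lagrange multiplier rule under Slater's condition, we use three classical facts.

* *Theorem of the alternative* (Rockafellar, 1970, Theorem 21.1). If $m$ finite convex functions are nowhere simultaneously negative on a convex set, then some convex combination of them is nonnegative on it.
* *Danskin's formula* (Danskin, 1967). If $Z\subset\mathbb R^m\times\mathbb R$ is nonempty and compact, the superdifferential of $\theta\mapsto\min_{(z,z_0)\in Z}(\langle\theta,z\rangle+z_0)$ is the convex hull of the vectors $z$ that occur in minimizers.
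* *Kakutani's theorem* (Kakutani, 1941). A set-valued self-map of a nonempty compact convex subset of $\mathbb R^m$, with closed graph and nonempty convex values, has a fixed point.

The exponent $2/m$ comes from the following count.

**Lemma 2.1** *Let $\Delta\supset D_0\supset\dots\supset D_k$ be nonempty compact convex sets and let $0<d\le1$. Suppose that each $D_j$ with $j<k$ contains a point at distance at least $d$ from $D_{j+1}$. Then $k\le K_md^{-m/2}$, where $K_m$ depends only on $m$.*

**Proof** We work in the affine hull of $\Delta$. Let $U$ be the unit ball of its direction space, which has dimension $m-1$. Let $\mu\in D_j$ be the given point, and let $u$ be the unit vector pointing to $\mu$ from its projection on $D_{j+1}$.

On $D_{j+1}+U$ we have $\langle u,\cdot-\mu\rangle\le1-d$. Therefore $(D_j+U)\setminus(D_{j+1}+U)$ contains a cap of height $d$ of the ball $\mu+U$. The base of this cap has radius at least $\sqrt d$, so its volume is at least a constant times $d\cdot d^{(m-2)/2}$. These $k$ caps are disjoint and lie in $\Delta+U$. ■

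## 3. From approximate to exact efficient solutions

Fix $B\ge1$ and $\eta\in\,]0,1]$. We assume that
$$\mathcal F\text{ is compact},\qquad r_i(x)\le B,\qquad g_i(x)\le Bg_i(x')\qquad(x,x'\in\mathcal F,\ i=1,\dots,m).\tag{2}$$
Every problem with a compact feasible set satisfies (2) for some $B$.

**Definition 3.1** *A point $\bar x\in\mathcal F$ satisfies condition $(S_\eta)$ if for every $i$ there is $y^i\in\mathcal F$ such that $r_j(y^i)\le r_j(\bar x)-\eta$ for all $j\ne i$.*

**Remark 3.1** *This is a quantitative form of the requirement on the objectives in the Slater condition of Maeda (1994), which serves to make all objective multipliers positive. It does not require strict feasibility.*

Until the proof of Theorem 3.1 is complete, $\bar x$ is an $\epsilon$-efficient solution satisfying $(S_\eta)$, with $0<\epsilon\le\eta$. The letter $K$ denotes positive constants that depend only on $m,B,\eta$ and may change from line to line.

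Put $s:=r(\bar x)$. Condition $(S_\eta)$ gives $s_i\ge\eta$ for all $i$. Let $G$ denote the geometric mean, and define on $\mathcal F$
$$A_i:=\frac{f_i-s_ig_i}{g_i(\bar x)},\qquad b_i:=\frac{g_i}{g_i(\bar x)},\qquad \alpha:=\frac{A}{G(b)},\qquad\beta:=\frac{b}{G(b)}.$$
Then $A_i=b_i(r_i-s_i)$, $1/B\le b_i\le B$ and $\prod_i\beta_i=1$. Also $A(\bar x)=0$ and $b(\bar x)=\mathbf 1$.

We associate with $(P)$ the scalar problems
$$v(\theta):=\min_{x\in\mathcal F}\frac1m\sum_i\big(\theta_i\alpha_i(x)+\beta_i(x)\big),\qquad\theta\in\mathbb R^m,$$
and denote their solution sets by $Y(\theta)$. The term $\frac1m\sum_i\beta_i\ge1$ penalizes changes in the proportions of the denominators. The function $v$ is finite and concave, and $v\le1=v(0)$.

For a fixed $\delta\in\,]0,1/2]$, the sets
$$D(R):=\{\mu\in\Delta: v(R\mu)\ge1-\delta^2\},\qquad R>0,$$
are therefore compact and convex, and they decrease as $R$ increases. Put $R_0:=4mB^3/\eta^2$.

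**Lemma 3.1** *i) If $R\epsilon<\delta^2$, then $v(R\mu^0)>1-\delta^2$ for some $\mu^0\in\Delta$.*

*ii) If $R\ge R_0$ and $\mu\in D(R)$, then $\mu_i\ge\eta/(4B^3)$ and $R\mu_is_i\ge1$ for all $i$.*

**Proof** i) The functions $A_i+\epsilon b_i$ are convex, since $s_i\ge\epsilon$. By $\epsilon$-efficiency, they are nowhere simultaneously negative on $\mathcal F$. Hence $\sum_i\mu_i^0(A_i+\epsilon b_i)\ge0$ on $\mathcal F$ for some $\mu^0\in\Delta$. It follows that
$$\sum_i(R\mu_i^0\alpha_i+\beta_i)\ge(1-R\epsilon)\sum_i\beta_i\ge m(1-R\epsilon).$$

ii) Since $v(R\mu)\ge0$, evaluation at $y^i$ gives
$$0\le\mu_iB^2-(1-\mu_i)\frac\eta B+\frac{mB}R\le2B^2\mu_i-\frac\eta{2B}.$$
This proves the first inequality. The second follows from $s_i\ge\eta$ and $R\ge R_0$. ■

**Lemma 3.2** *Let $R\ge R_0$, $\mu\in D(R)$, $\theta=R\mu$ and $y\in Y(\theta)$. Then*
$$\sum_i\big(\theta_iA_i(x)+b_i(x)\big)\ge v(\theta)\sum_i\frac{b_i(x)}{\beta_i(y)}\qquad(x\in\mathcal F),\tag{3}$$
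$$|\beta_i(y)-1|+|\log\beta_i(y)|\le K\delta\qquad(i=1,\dots,m).\tag{4}$$
*Moreover, $\beta$ is constant on $Y(\theta)$, and the superdifferential of $mv$ at $\theta$ is $\alpha(Y(\theta))$.*

**Proof** The functions $M_i:=\theta_iA_i+b_i$ are convex, because $\theta_is_i\ge1$. For $x\in\mathcal F$, $t\in[0,1]$ and $y_t:=(1-t)y+tx$, we have
$$\begin{aligned}(1-t)\sum_iM_i(y)+t\sum_iM_i(x)&\ge\sum_iM_i(y_t)\ge mv(\theta)G(b(y_t))\\&\ge mv(\theta)G\big((1-t)b(y)+tb(x)\big).\end{aligned}\tag{5}$$
Equality holds at $t=0$. Comparing the derivatives of the first and last members at $t=0$ gives (3).

Taking $x=\bar x$ in (3) and using $\sum_i\log\beta_i(y)=0$, we get
$$\sum_i\Big(\frac1{\beta_i(y)}-1+\log\beta_i(y)\Big)\le m\Big(\frac1{v(\theta)}-1\Big)\le2m\delta^2.$$
The function $t\mapsto1/t-1+\log t$ is nonnegative and tends to $+\infty$ at $0$ and at $+\infty$. It vanishes only at $t=1$, where its second derivative is positive. This gives (4).

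Suppose now that $x\in Y(\theta)$ as well. Then (3) reads $m\ge\sum_i\beta_i(x)/\beta_i(y)$. These quotients have product one, so they all equal one. Thus $\beta(x)=\beta(y)$, and $b(x)$ is proportional to $b(y)$.

Consequently, equality holds throughout (5) for every $t$. So $y_t\in Y(\theta)$, and each of $M_i$, $b_i$ and $G(b)$ is affine on $[y,x]$. The same is true of $A_i$, since $\theta_i>0$. Hence $\alpha(y_t)$ runs through the segment $[\alpha(y),\alpha(x)]$. The set $\alpha(Y(\theta))$ is therefore convex, and Danskin's formula completes the proof. ■

The next proposition is the main step. At each scale $R$, either we find a point that will turn out to be efficient, or the set $D(R)$ shrinks by a definite amount.

**Proposition 3.1** *Let $R_0\le R<\delta^2/\epsilon$. At least one of the following holds:*

*a) There are $\mu\in D(R)$ and $y\in Y(R\mu)$ such that $R\mu_i\alpha_i(y)+\beta_i(y)=v(R\mu)$ for all $i$.*

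*b) There is $\mu\in D(R)$ such that $\|\mu-\mu'\|\ge\delta/K$ for all $\mu'\in D(2R)$.*

**Proof** For $\mu\in D(R)$ put
$$w_i(\mu):=\frac{v(R\mu)-\beta_i(y)}{R\mu_i},\qquad y\in Y(R\mu).$$
By Lemma 3.2, this does not depend on $y$. The map $w$ is continuous, because $Y$ has a closed graph and $\mathcal F$ is compact. By Lemma 3.1 ii), (4) and the definition of $v$,
$$R\|w(\mu)\|\le K\delta,\qquad\langle\mu,w(\mu)\rangle=\langle\mu,\alpha(y)\rangle\quad\text{for all }y\in Y(R\mu).\tag{6}$$

By Kakutani's theorem, the map
$$\mu\mapsto\operatorname*{argmax}_{\mu'\in D(R)}\big\{mv(R\mu')-R\langle w(\mu),\mu'\rangle\big\}$$
has a fixed point $\mu$. Write $w=w(\mu)$.

The constraint $v(R\mu')\ge1-\delta^2$ satisfies Slater's condition by Lemma 3.1 i). Hence there is $\lambda\ge0$ such that $\mu$ maximizes $(1+\lambda)mv(R\mu')-R\langle w,\mu'\rangle$ over $\mu'\in\Delta$. Moreover, $\lambda=0$ unless $v(R\mu)=1-\delta^2$.

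All coordinates of $\mu$ are positive. So Lemma 3.2 provides $y\in Y(R\mu)$ such that $(1+\lambda)\alpha(y)-w$ is a multiple of $\mathbf 1$. Taking the inner product with $\mu$ and using (6) identifies this multiple:
$$(1+\lambda)\alpha(y)=w+\lambda\langle\mu,w\rangle\mathbf 1.\tag{7}$$
If $\lambda=0$, this is a).

Let $\lambda>0$. Then $v(R\mu)=1-\delta^2$, and (6) and (7) give $R\|\alpha(y)\|\le K\delta$. Take $\mu'\in D(2R)$. The supergradient inequality for $mv$ at $R\mu$, applied to the points $0$ and $2R\mu'$, gives
$$-R\langle\alpha(y),\mu\rangle\ge m\delta^2,\qquad R\langle\alpha(y),2\mu'-\mu\rangle\ge0.$$
Adding these inequalities, we obtain
$$m\delta^2\le2R\langle\alpha(y),\mu'-\mu\rangle\le K\delta\|\mu'-\mu\|,$$
which is b). ■

**Theorem 3.1** *There are $K,\epsilon_0>0$, depending only on $m,B,\eta$, with the following property. Assume (2), let $0<\epsilon\le\epsilon_0$, and let $\bar x$ be an $\epsilon$-efficient solution of $(P)$ satisfying $(S_\eta)$. Then $(P)$ has an efficient solution $y$ such that*
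$$\max_i|r_i(y)-r_i(\bar x)|\le\sqrt\epsilon,\qquad\max_{i,j}\Big|\log\frac{g_i(y)\,g_j(\bar x)}{g_j(y)\,g_i(\bar x)}\Big|\le K\,\Omega(\epsilon).\tag{8}$$

**Proof** Put $\delta:=K_1\Omega(\epsilon)$, where $K_1$ is chosen below, and $k:=\lfloor\frac14\log_2(1/\epsilon)\rfloor$. Consider the scales $R=2^j\epsilon^{-1/2}$ for $j=0,\dots,k$. They lie in $[\epsilon^{-1/2},\epsilon^{-3/4}]$. For small $\epsilon$, we have $\delta\le1/2$, and all these scales satisfy $R_0\le R<\delta^2/\epsilon$.

If alternative b) held at all of them, Lemma 2.1 would give
$$k\le K\delta^{-m/2}=KK_1^{-m/2}\log(1/\epsilon),$$
with $K$ independent of $K_1$. This is false if $K_1$ is large enough and $\epsilon$ is small. So a) holds at some $R\ge\epsilon^{-1/2}$.

With $\theta=R\mu$, alternative a) says that
$$1-\frac{v(\theta)}{\beta_i(y)}=-\theta_i\frac{\alpha_i(y)}{\beta_i(y)}=-\theta_i\big(r_i(y)-s_i\big).\tag{9}$$
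Substituting (9) into (3), we obtain
$$\sum_i\theta_ib_i(x)\big(r_i(x)-r_i(y)\big)\ge0\qquad(x\in\mathcal F).$$
All the weights $\theta_ib_i(x)$ are positive, so $y$ is efficient.

By (9), (4) and Lemma 3.1 ii), we have $|r_i(y)-s_i|\le K\delta/R\le\sqrt\epsilon$ for small $\epsilon$. The quotient in (8) equals $\beta_i(y)/\beta_j(y)$, so the second estimate follows from (4). ■

**Remark 3.2** *No constraint qualification was used. If (CQC) holds at $y$ with tolerance zero, then $y$ satisfies the conditions of Theorem 2.1 i) with $\epsilon=0$. We do not assert that $y$ dominates $\bar x$.*

For linear ratios we deduce an estimate in the decision space. Its spanning assumption holds for affine data in general position exactly when $n\le2m-1$.

**Corollary 3.1** *Let $C$ be compact. Let $f_i,g_i$ be affine functions, with $f_i\ge0$ and $g_i>0$ on $C$, that span the space of affine functions on $\mathbb R^n$. There are $K,\epsilon_0>0$, depending only on $f,g,C,\eta$, such that the following holds for every constraint system $(h_t)_{t\in T}$ and every $\epsilon\in\,]0,\epsilon_0]$. Each $\epsilon$-efficient solution satisfying $(S_\eta)$ lies within distance $K\Omega(\epsilon)$ of an efficient solution.*

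**Proof** Condition (2) holds with a constant $B$ that depends only on $f,g,C$. Take $y$ from Theorem 3.1 and put $\kappa:=g_1(y)/g_1(\bar x)$. By (8),
$$\phi(y)-\kappa\phi(\bar x)=O(\Omega(\epsilon))$$
for $\phi=g_i$ and for $\phi=f_i=r_ig_i$. By the spanning assumption, the same holds for the constant function $1$ and for the coordinate functions. Hence $\kappa=1+O(\Omega(\epsilon))$ and $\|y-\bar x\|=O(\Omega(\epsilon))$. ■

All our examples are built on the following data. Identify $\mathbb R^{2m-1}$ isometrically with $\mathcal X:=\{(a,b)\in\mathbb R^m\times\mathbb R^m:\sum_ib_i=m\}$, and let
$$f_i:=a_i,\qquad g_i:=b_i,\qquad C:=\{(a,b)\in\mathcal X:\tfrac12\le b_i\le2,\ 0\le a_i\le4b_i\text{ for all }i\}.\tag{10}$$
These data satisfy the assumptions of Corollary 3.1, and (2) holds with $B=4$.

The next two examples show that, if either $(S_\eta)$ or the spanning assumption is dropped, there is no uniform bound tending to zero with $\epsilon$. In both, $0<\epsilon\le1$.

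**Example 3.1** *Add to (10) the constraint $b_1-a_1+\epsilon|b_1-1|\le0$, so that $r_1\ge1$ on $\mathcal F$. The point with $b=(\frac54,\frac34,1,\dots,1)$ and $a=b+(\frac\epsilon4,0,\dots,0)$ is feasible and has $r_1=1+\epsilon/5$. It is therefore $\epsilon$-efficient.*

*A feasible point with $b_1\neq1$ and all $a_i>0$ is strictly worse in every objective than $((1,0,\dots,0),\mathbf 1)$. So every weakly efficient solution is at distance at least $1/4$ from our point.*

**Example 3.2** *Add to (10) a variable $z\in[0,1]$, so that $n=2m$, and the constraint $\sum_i(b_i-a_i)+\epsilon z\le0$. Then $\max_ir_i\ge1$ on $\mathcal F$, so the point $((1+\frac\epsilon m)\mathbf 1,\mathbf 1,1)$ is $\epsilon$-efficient. It satisfies $(S_{1/m})$: increase $a_i$ by $1$ and decrease the other numerators by $1/m$.*

*A feasible point with $z>0$ and all $a_i>0$ is improved in every objective by setting $z=0$ and slightly decreasing $a$. So every weakly efficient solution is at distance at least $1$ from our point. Fixing $b=\mathbf 1$ gives the same conclusion for $m$ linear objectives in $m+1$ variables.*

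## 4. Optimality of the logarithmic rate

In this section the data are given by (10), and $K$ denotes constants that depend only on $m$. Let $H:=\{u\in\mathbb R^m:\sum_iu_i=0\}$.

We first construct a long, slowly moving sequence in $H$, each term of which lies beyond all its predecessors in a slowly turning direction.

**Lemma 4.1** *There are $c\in\,]0,1]$ and $K$, depending only on $m$, with the following property. For all $\tau\in\,]0,1]$ and $\omega\in\,]0,\frac1{20m}]$ there exist an integer $N\ge c\,\omega^{-m}$ and vectors $u_j,w_j\in H$ $(j=0,\dots,N)$ such that $\|u_j\|\le1$, $\frac12\le\|w_j\|\le1$ and, for $0\le j<k\le N$,*
$$\|u_k-u_{k-1}\|+\|w_k-w_{k-1}\|\le K\tau\omega,\qquad\langle u_k-u_{k-1},w_k\rangle\le K\tau\omega^2,\tag{11}$$
$$\langle u_k-u_j,w_k\rangle\ge c\big(\tau\omega^2+\omega\|u_k-u_j\|+\|u_k-u_j\|^2\big).\tag{12}$$

**Proof** For $m=2$, take a unit vector $u\in H$ and put $w_j:=u$, $u_j:=j\tau\omega^2u$ and $N:=\lfloor1/(\tau\omega^2)\rfloor$. All the claims hold with $c=1/3$ and $K=1$.

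Let $m\ge3$, and identify $H$ with $\mathbb R^2\times\mathbb R^{m-3}$. Put $Q:=\lfloor1/(10m\omega)\rfloor$. Traverse the grid $\{0,\dots,Q\}^{m-3}\times\{0,\dots,Q^2\}$ back and forth, layer by layer, along lattice edges. This gives a self-avoiding path of length $\ell\ge Q^{m-1}$ whose last coordinate is nondecreasing.

Parametrize the path by arc length $t\in[0,\ell]$ and write it as $(\xi(t)/\omega,\ \zeta(t)/\omega^2)$. Then $\|\xi\|^2\le1/100$ and $0\le\zeta\le1/100$. Define
$$\varrho:=\big(\tfrac12+\zeta-\|\xi\|^2\big)^{1/2},\qquad u(t):=\big(\varrho(t)\cos t,\ \varrho(t)\sin t,\ \xi(t)\big),$$
$$w(t):=u(t)+\tfrac\omega4(-\sin t,\ \cos t,\ 0).$$
We have $\varrho\ge0.7$, $\|u\|^2=\frac12+\zeta$ and $\|w\|^2=\|u\|^2+\omega^2/16$. Both curves are $K$-Lipschitz.

Put $u_j:=u(j\tau\omega)$ and $w_j:=w(j\tau\omega)$ for $0\le j\le N:=\lfloor\ell/(\tau\omega)\rfloor$. The bounds on $N$ and on the norms follow, as does the first part of (11).

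For $t'<t$ and $X:=\|u(t)-u(t')\|$, a direct computation gives
$$\langle u(t)-u(t'),w(t)\rangle=\tfrac12\big(X^2+\zeta(t)-\zeta(t')\big)+\tfrac\omega4\varrho(t')\sin(t-t').\tag{13}$$
Taking $t-t'=\tau\omega$ proves the second part of (11).

To prove (12), let $t-t'\ge\tau\omega$. If $t-t'\le2$, then $\sin(t-t')\ge(t-t')/3$ and $X\le K(t-t')$. So (12) follows from (13).

If $t-t'>2$, the two points of the path lie on disjoint lattice edges, and hence differ by at least $1$ in some coordinate. Thus
$$Z:=X^2+\zeta(t)-\zeta(t')\ge\max\{X^2,\omega^2\}\ge\omega X.$$
The last term of (13) is the inner product of $u(t)-u(t')$ with a vector of norm $\omega/4$, so it is at least $-\omega X/4$. Therefore (13) is at least $Z/4\ge(\omega^2+\omega X+X^2)/12$. ■

We now turn this sequence into constraints, with the $j$-th constraint acting at a scale that grows geometrically with $j$. A nearby point that satisfies the exact optimality conditions at one scale will violate the constraint of the next scale.

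**Proposition 4.1** *There are $\vartheta_0\in\,]0,\frac18]$, $c_1>0$ and $\epsilon_1\in\,]0,\frac12]$, depending only on $m$, with the following property. Let $s\in[\frac34,\frac43]^m$, $0<\vartheta\le\vartheta_0$ and $0<\epsilon\le\epsilon_1$. Put $x_s:=(s,\mathbf 1)$ and $A_i:=a_i/s_i-b_i$. Then there are finitely many linear forms*
$$L_j=\langle\mathbf 1+\vartheta u_j,A\rangle+\langle d_j,b\rangle,\qquad\|u_j\|\le1,\quad\|d_j\|\le4\vartheta,\quad\langle d_j,\mathbf 1\rangle\ge0,\tag{14}$$
*such that, for the problem with constraint functions $h_j=-L_j$:*

*i) $x_s$ is feasible and satisfies (1) with $\mathcal E<0$;*

*ii) no weakly efficient solution is at distance less than $c_1\vartheta\,\Omega(\epsilon)$ from $x_s$.*

**Proof** We use a large constant $\Lambda\ge6$ and small constants $\tau$ and $\vartheta_0$, all chosen below in terms of $m$. The constants $c$ and $K$ do not depend on them.

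Apply Lemma 4.1 with $\omega:=(c/\log(1/\epsilon))^{1/m}$, which is admissible for small $\epsilon$. Then $N\ge\log(1/\epsilon)$, so $\Lambda^{-N}\le\epsilon$. For $j=0,\dots,N$ put
$$\gamma:=\tau\omega^2\Lambda^{-3},\qquad\sigma_j:=\vartheta\Lambda^{j-N},\qquad\mu^j:=\mathbf 1+\vartheta u_j,$$
$$z^j:=\sigma_j\Big(w_j-\frac\vartheta m\big(\langle u_j,w_j\rangle-2\gamma\big)\mathbf 1\Big),\qquad L_j:=\sum_i\mu_i^j\,(A_i+z_i^jb_i).$$
We have $\|z^j\|\le2\sigma_j$. The vector $d_j:=(\mu^j_iz^j_i)_i$ satisfies
$$\|d_j\|\le4\sigma_j,\qquad\langle d_j,\mathbf 1\rangle=2\vartheta\gamma\sigma_j.\tag{15}$$
So (14) holds.

i) At $x_s$ we have $A=0$ and $b=\mathbf 1$, so $x_s$ is feasible. Put $\rho_i:=\lambda_0\mu^0_i/s_i$, with $\lambda_0>0$ chosen so that $\rho\in\Delta$, and let all other $\lambda_j$ vanish. The affine function
$$\Phi:=\sum_i\rho_i\big(f_i-(s_i-\epsilon)g_i\big)+\lambda_0h_0=\lambda_0\sum_i\mu_i^0\Big(\frac\epsilon{s_i}-z_i^0\Big)b_i$$
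is positive on $C$, because $|z_i^0|\le2\vartheta\Lambda^{-N}\le\epsilon/4$. Hence (1) holds with $e_C=\Phi(x_s)-\min_C\Phi$ and all other errors zero. For this choice, $\mathcal E=-\min_C\Phi<0$.

ii) The radius $\vartheta\gamma/4$ has the form $c_1\vartheta\,\Omega(\epsilon)$. Suppose that $x=(a,b)$ is weakly efficient and $\|x-x_s\|<\vartheta\gamma/4$. From now on, $A$ denotes its value at $x$. Note that $\|A\|\le3\|x-x_s\|<3\vartheta\gamma/4$.

*Step 1: the optimality conditions.* Let $p$ be the orthogonal projection of $-A$ on $H$, and put $q_j:=\langle d_j,b\rangle/\vartheta$. By (15),
$$L_j(x)=\langle\mathbf 1,A\rangle-\vartheta\big(\langle u_j,p\rangle-q_j\big),\qquad\gamma\sigma_j\le q_j\le3\gamma\sigma_j.\tag{16}$$
Thus every active index maximizes $\langle u_j,p\rangle-q_j$ over $j=0,\dots,N$.

We have $r_i=s_i(1+A_i/b_i)$. By the theorem of the alternative, there is a nonzero $\rho\ge0$ such that the linear form
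$$(A',b')\mapsto\sum_i\rho_i\Big(A_i'-\frac{A_i}{b_i}b_i'\Big)$$
is nonnegative on $\mathcal F$. It vanishes at $x$, which is interior to $C$. By linear programming duality, this form equals $\sum_j\lambda_jL_j$ on $\mathcal X$, where $\lambda\ge0$ is supported on active indices. Since $\mathcal X$ spans $\mathbb R^{2m}$, the identity holds on $\mathbb R^{2m}$.

Comparing coefficients, and rescaling so that $\sum_j\lambda_j=1$, we get
$$\rho=\sum_j\lambda_j\mu^j,\qquad-A_i=\sum_j\lambda_j\frac{b_i\mu_i^j}{\rho_i}\,z_i^j.\tag{17}$$
Let $J$ be the support of $\lambda$ and $k:=\max J$. Put
$$\sigma:=\sum_j\lambda_j\sigma_j,\qquad M:=\log_\Lambda\frac{\sigma_k}\sigma\ge0,\qquad X:=\max_{j\in J}\|u_k-u_j\|,\qquad e:=\Big\|\frac p\sigma-w_k\Big\|.$$

*Step 2: $p$ points almost in the direction $w_k$.* We claim that, for $\vartheta_0$ small and $\Lambda$ large,
$$e\le K\tau\omega,\qquad\gamma\sigma_k\le K\tau\omega^2\sigma.\tag{18}$$

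For $j\in J$ we have $\|\mu^j-\rho\|\le2\vartheta X$, and hence $|b_i\mu_i^j/\rho_i-1|\le K(\vartheta X+\gamma)$. The projection of $z^j$ on $H$ is $\sigma_jw_j$. So (17) gives
$$\Big\|\frac p\sigma-\sum_j\frac{\lambda_j\sigma_j}\sigma w_j\Big\|\le K(\vartheta X+\gamma).$$
By concavity of the logarithm,
$$\sum_j\frac{\lambda_j\sigma_j}\sigma(k-j)\le\log_\Lambda\sum_j\frac{\lambda_j\sigma_j}\sigma\Lambda^{k-j}=M.$$
Using (11) and $\gamma\le\tau\omega$, we conclude that
$$e\le K\big(\tau\omega(1+M)+\vartheta X\big).\tag{19}$$
If $k=0$, then $M=X=0$ and (18) follows. So let $k\ge1$.

Comparing the active index $k$ with $k-1$ gives $\langle u_k-u_{k-1},p\rangle\ge q_k-q_{k-1}\ge\gamma\sigma_k/2$. By (11), this implies
$$\gamma\Lambda^M\le K\tau\omega(\omega+e).\tag{20}$$
For $j\in J$ we have $\langle u_k-u_j,p\rangle=q_k-q_j\le3\gamma\sigma_k$. Choose $j$ realizing $X$. Then (12) and (20) give
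$$cX(\omega+X)\le eX+K\tau\omega(\omega+e).$$
If $e\le cX/2$, this yields $X\le K\tau\omega$. Otherwise $X<2e/c$. In both cases $X\le K(e+\tau\omega)$.

Insert this into (19), and choose $\vartheta_0$ small enough to absorb the term in $e$. We obtain $e\le K\tau\omega(1+M)$. Now (20) and the definition of $\gamma$ give $\Lambda^{M-3}\le K(1+M)$. For $\Lambda$ large, this forces $M\le4$. The first inequality of (18) follows, and then the second follows from (20).

*Step 3: $k$ is the last index.* By (11) and (18), we can choose $\tau$ so small that $\|p/\sigma-w_l\|\le c\omega$ for every index $l$ with $|l-k|\le1$. For such an $l$ and any $j\in J$ with $j<l$, (12) and (16) give
$$c\tau\omega^2\sigma\le\langle u_l-u_j,p\rangle\le q_l-q_j\le3\gamma\sigma_l.\tag{21}$$

For $l=k-1$, the right side is at most $K\tau\omega^2\sigma/\Lambda$ by (18). So (21) is impossible when $\Lambda$ is large. Hence $J\subset\{k-1,k\}$, and $\sigma\ge\sigma_k/\Lambda$.

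If $k<N$, take $l=k+1$ and $j=k$. The right side of (21) is then at most $3\gamma\Lambda^2\sigma=3\tau\omega^2\sigma/\Lambda$, which is impossible when $\Lambda>3/c$.

Therefore $k=N$. Since $\|w_N\|\ge1/2$ and $e\le c\omega\le1/4$, we get
$$\|A\|\ge\|p\|\ge\frac\sigma4\ge\frac\vartheta{4\Lambda}>\frac{3\vartheta\gamma}4.$$
This contradicts the bound on $\|A\|$ noted at the start of ii). ■

Call a constraint system *regular* if all $h_t$ are affine, if $\sup_th_t(x^\circ)<0$ for some $x^\circ\in C$, and if (CQC) holds for every $\nu\in\mathbb R_+^m$.

**Theorem 4.1** *Let $m\ge2$, $n=2m-1$ and $\eta=1/(4m)$, and let $f,g,C$ be given by (10).*

*i) There are $c_2,\epsilon_1>0$, depending only on $m$, such that for every $\epsilon\in\,]0,\epsilon_1]$ some finite regular system has an $\epsilon$-efficient solution $\bar x$ with*
$$\|\bar x-y\|\ge c_2\,\Omega(\epsilon)\qquad\text{for every weakly efficient solution }y.$$

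*ii) Let $\varphi$ be any positive function with $\varphi(\epsilon)\to0$ as $\epsilon\downarrow0$. There is one countable regular system that has $\epsilon_k$-efficient solutions $x^k$, with $\epsilon_k\downarrow0$, such that*
$$\|x^k-y\|\ge\varphi(\epsilon_k)\,\Omega(\epsilon_k)\qquad\text{for every weakly efficient solution }y.$$

*The points $\bar x$ and $x^k$ satisfy $(S_\eta)$ and the sufficient condition of Theorem 2.1 ii) for their respective tolerances.*

**Proof** For i), apply Proposition 4.1 with $s=\mathbf 1$ and $\vartheta=\vartheta_0$. Regularity and $(S_\eta)$ are verified for both parts at the end.

For ii), let $k\ge2$ and put
$$t_k:=2^{-k},\qquad s^k:=(\exp t_k,\ \exp(-t_k),\ 1,\dots,1),\qquad\vartheta_k:=\vartheta_0t_k,\qquad x^k:=(s^k,\mathbf 1).$$
Let $\Sigma_k$ be the family of forms given by Proposition 4.1 for $s^k$, $\vartheta_k$ and a tolerance $\epsilon_k$ chosen below. Our system consists of the inequalities $L\ge0$ for all $L\in\bigcup_k\Sigma_k$, together with $L_\infty:=\sum_i(a_i-b_i)\ge0$.

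Let $L\in\Sigma_l$ with $l\ne k$, and put $t:=|t_k-t_l|$. Then $\frac12\max\{t_k,t_l\}\le t\le\frac14$, and so $\vartheta_l\le t/4$. At $x^k$, the vector $A$ belonging to $\Sigma_l$ equals $(\exp(t_k-t_l)-1,\ \exp(t_l-t_k)-1,\ 0,\dots,0)$, whose norm is at most $2t$. By (14),
$$L(x^k)\ge2\cosh t-2-2\vartheta_lt\ge\frac{t^2}2\ge\frac{t_k^2}8.$$
Also $L_\infty(x^k)\ge t_k^2$.

The coefficients of all the forms are bounded in terms of $m$ alone. Hence every form outside $\Sigma_k$ is positive on a ball about $x^k$ of radius $t_k^2/K$, whatever tolerances are used. Choose $\epsilon_k\downarrow0$ so that
$$c_1\vartheta_k\Omega(\epsilon_k)\le t_k^2/K,\qquad\varphi(\epsilon_k)\le c_1\vartheta_k.$$
Then $x^k$ is feasible, and the multipliers of Proposition 4.1 i) remain valid for the whole system. On the open ball of radius $c_1\vartheta_k\Omega(\epsilon_k)$ about $x^k$, the feasible set coincides with that of $\Sigma_k$. Since weak efficiency is a local property, Proposition 4.1 ii) gives the distance estimate.

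We now check $(S_\eta)$. In every form, the coefficient of each $a_i$ lies in $[\frac12,2]$. Starting from $\bar x$ or $x^k$, increase $a_i$ by $1$ and decrease the other numerators by $\eta$. The new point lies in $C$, and each form changes by at least $\frac12-2m\eta=0$. This proves $(S_\eta)$. Increasing all numerators by $1$ instead gives a point $x^\circ\in C$ at which every form is at least $m/2$.

It remains to check (CQC). By (14), the forms in the finite families $\Sigma_k$ converge uniformly to $L_\infty$. So, in both i) and ii), if we write $h_t=\langle p_t,\cdot\rangle-q_t$, the set $Z:=\operatorname{co}\{(p_t,q_t):t\in T\}$ is compact.

As all the data are affine, the set in (CQC) has the form $W+\mathbb R_+Z+\operatorname{epi}\iota_C^*$, where $W$ is a polytope. The functional $(p,q)\mapsto q-\langle p,x^\circ\rangle$ is at least $m/2$ on $Z$ and is nonnegative on $\operatorname{epi}\iota_C^*$. Along a convergent sequence in the sum, the scalar factor of $Z$ is therefore bounded. Compactness of $W$ and $Z$, and closedness of $\operatorname{epi}\iota_C^*$, show that the limit belongs to the sum. ■

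**Remark 4.1** *Part i) shows that the order $\Omega(\epsilon)$ in Corollary 3.1 is exact for $n=2m-1$. By the proof of that corollary, the order of the second estimate in (8) is exact as well. Part ii), with $\varphi(\epsilon)=1/\log\log(1/\epsilon)$ for small $\epsilon$, gives a single problem for which no exponent larger than $2/m$ is valid. We make no claim of sharpness for $n<2m-1$.*

## 5. Application

Let $\mathcal K$ be a closed convex cone in a Hausdorff locally convex space $V$, with dual cone $\mathcal K^*$, and let $h:\mathbb R^n\to V$ be $\mathcal K$-convex. With $f,g,C$ as in $(P)$, consider the problem
$$(P_{\mathcal K})\qquad\inf\{r(x): x\in C,\ h(x)\in-\mathcal K\}.$$

**Theorem 5.1** *Under their respective assumptions, Theorem 3.1 and Corollary 3.1 hold for $(P_{\mathcal K})$, with constants independent of $V$, $\mathcal K$ and $h$. For $n=2m-1$, the order $\Omega(\epsilon)$ cannot be improved, even among problems with affine $h$ and $\mathcal K$ a finite-dimensional nonnegative orthant.*

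**Proof** By separation, $h(x)\in-\mathcal K$ if and only if $\langle\lambda,h(x)\rangle\le0$ for all $\lambda\in\mathcal K^*$. These functions are finite and convex, so $(P_{\mathcal K})$ is an instance of $(P)$ with $T=\mathcal K^*$. Conversely, each system in Theorem 4.1 i) is a conic constraint with $h=(-L_0,\dots,-L_N)$ and $\mathcal K=\mathbb R_+^{N+1}$. ■
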